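# WORST-CASE SHARP CONDITIONS FOR LOCAL CONVERGENCE OF DUALLY STABILIZED NEWTONIAN SCHEMES AND MULTIPLIER METHODS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider primal-dual generalized equations with a continuous base mapping, a maximal monotone dual part, and possibly nonunique multipliers. We introduce a class of dually stabilized Newtonian schemes with penalty parameter $c$. All schemes in this class are locally well defined and contract at the rate $O(1/c)$ if and only if the solution is upper-Lipschitz stable, with isolated primal part, and has nonzero topological index. Under these assumptions, the augmented Lagrangian method converges linearly even when the first derivatives of the data are merely continuous.

For nonlinear programs with Lipschitzian derivatives, we also find the weakest condition on the restriction of the Lagrangian to the critical cone that makes the method locally contractive for every program with that restriction. The multiplier must be noncritical, and certain descent sets must be noncontractible. Throughout, subproblems are solved in the sense of stationarity, and steps are localized.

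**Key words:** generalized equation, augmented Lagrangian, nonisolated solution, noncritical multiplier, topological degree, h-cobordism.

**AMS subject classifications.** 49M15, 90C30, 90C33.

## 1 Introduction

Extending the framework of Fischer [4], Izmailov and Kurennoy proved a convergence theorem for Newtonian schemes near nonisolated solutions [10, Theorem 4.1]. They deduced that, for problems with Lipschitzian derivatives, the augmented Lagrangian method converges under the second-order sufficient condition (SOSC) alone [10, Theorem 4.2]. Their abstract theorem assumes that each subproblem admits a step no longer than a multiple of the distance to the solution set. Here we determine when such steps exist. This allows us to dispense with SOSC and, at solutions of nonzero index, with Lipschitz continuity.

For twice differentiable data, convergence under SOSC is due to Fernández and Solodov [3]. Hang and Sarabi [6, 7] treat composite problems under second-order sufficiency. The proximal point analyses in [15, 17] rely on local monotonicity or regularity properties.

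The closest work beyond SOSC is that of Izmailov, Kurennoy and Solodov [12]. They use noncriticality of the multiplier for equality-constrained variational problems, obtaining linear convergence with a fixed penalty only in the optimization case. For inequality constraints, they show that noncriticality is insufficient and add strict complementarity. The recent study of stabilized SQP in [8] likewise supplements noncriticality with a relative interior condition.

We work with the generalized equation (GE)

$$\Phi(u)+N(u)\ni0,\qquad \Phi(u)=(\Psi(x,y),-G(x)),\quad N(u)=\{0\}\times T(y), \tag{1.1}$$

where $u=(x,y)\in\mathbb R^n\times\mathbb R^\nu$ and $\Psi(x,y)=F(x)+G'(x)^{\rm T}y$. A solution $\bar u=(\bar x,\bar y)$ is fixed. The standing assumptions are that $F$ is continuous near $\bar x$, $G$ is continuously differentiable near $\bar x$, and $T$ is maximal monotone. This covers conic and convex-composite problems. For $c>0$, set

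$$Y_c(x,\tilde y)=(I+cT)^{-1}(\tilde y+cG(x)),\qquad \Theta_c(x,\tilde y)=\Psi(x,Y_c(x,\tilde y)).$$

The method of multipliers, or augmented Lagrangian method, is

$$\|\Theta_{c_k}(x^{k+1},y^k)\|\le\tau_k,\qquad y^{k+1}=Y_{c_k}(x^{k+1},y^k). \tag{1.2}$$

The principal example is the program

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0,\ g(x)\le0. \tag{1.3}$$

Here $F=f'$, $G=(h,g)$, and $T=N_Q$ with $Q=\mathbb R^l\times\mathbb R^m_+$. Writing $L(x,y)=f(x)+\langle y,G(x)\rangle$, we have that $\Theta_c$ is the $x$-gradient of the augmented Lagrangian

$$L_c(x,\tilde y)=\max_{y\in Q}\Big\{L(x,y)-\frac{\|y-\tilde y\|^2}{2c}\Big\}+\frac{\|\tilde y\|^2}{2c}. \tag{1.4}$$

Section 2 shows that, for exact or sufficiently accurate iterations, upper-Lipschitz stability lets one replace the shrinking localization radius of [10] by a fixed one.

Section 3 replaces the solvability assumption of [10, Theorem 4.1], for stabilized schemes applied to (1.1), by a condition on the solution itself. The condition is necessary if all these schemes are to work.

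Section 4 gives an exact criterion for method (1.2) on programs with Lipschitzian derivatives. Its necessity part concerns all programs with the same Lagrangian on the critical cone. It does not assert that the method fails for each individual program violating the criterion. As in [12], the primal iterates need not minimize the augmented Lagrangian.

Norms are Euclidean, except that $\|(x,y)\|=\|x\|+\|y\|$ on the primal-dual space. We write $B(u,\delta)$ for a closed ball, $\Pi_S$ and $N_S$ for the projector and normal cone of a closed convex set $S$, and $K^\circ$ for the polar of a cone $K$. The index of an isolated zero is its local Brouwer degree. The empty set is not contractible. Finally,

$$A=G'(\bar x),\qquad \mathcal M=\{y\mid(\bar x,y)\text{ solves }(1.1)\},\qquad \Delta(u)=\|x-\bar x\|+\operatorname{dist}(y,\mathcal M).$$

The set $\mathcal M$ is closed and convex, and $A^{\rm T}y$ is constant on it.

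## 2 Upper-Lipschitz stable solutions

The following is assumption (i) of [10, Theorem 4.1], with the solution set taken to be $\{\bar x\}\times\mathcal M$.

**(U)** There exist $\ell>0$ and a neighborhood of $\bar u$ in which $r\in\Phi(u)+N(u)$ implies $\Delta(u)\le\ell\|r\|$.

If $T=N_Q$, and $F$ and $G'$ are locally Lipschitz-continuous, then (U) is equivalent to noncriticality of $\bar y$ and is implied by SOSC [11].

Our basic estimate adapts the monotonicity argument of proximal point theory [16].

**Lemma 2.1** *Assume (U). For every $\varepsilon\in(0,1]$ there exist $\delta_0,c_0>0$ with the following property. If $c\ge c_0$, $\tilde y\in\mathbb R^\nu$, $u=(x,y)\in B(\bar u,\delta_0)$ and $y=Y_c(x,\tilde y)$, then*

$$\|y-\tilde y\|\le(1+\varepsilon)d+\varepsilon ca,\qquad \Delta(u)\le2\ell(a+d/c), \tag{2.1}$$

*where $a=\|\Psi(u)\|$ and $d=\operatorname{dist}(\tilde y,\mathcal M)$.*

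**Proof.** Put $b=\|y-\tilde y\|$, $s=ca+b$ and $\hat y=\Pi_{\mathcal M}(\tilde y)$. Since $G(x)-(y-\tilde y)/c\in T(y)$, condition (U) gives $\Delta(u)\le\ell s/c$. Since $G(\bar x)\in T(\hat y)$, monotonicity gives

$$\tfrac12(b^2+\|y-\hat y\|^2-d^2)=\langle y-\tilde y,y-\hat y\rangle\le c\langle G(x)-G(\bar x),y-\hat y\rangle. \tag{2.2}$$

Given $\eta>0$, choose $\delta_0$ so small that

$$\|G(x)-G(\bar x)-A(x-\bar x)\|\le(\eta/\ell)\|x-\bar x\|.$$

We also have $\|A^{\rm T}(y-\hat y)\|\le\|A\|\operatorname{dist}(y,\mathcal M)$. Hence the right-hand side of (2.2) is at most $\|A\|\ell^2s^2/c+\eta s\|y-\hat y\|$. Completing the square yields

$$b^2\le d^2+(2\|A\|\ell^2/c+\eta^2)s^2.$$

Choose $\eta$ and $c_0$ so that the coefficient of $s^2$ is at most $(\varepsilon/(1+\varepsilon))^2$. Then $b\le d+\varepsilon(ca+b)/(1+\varepsilon)$, which is the first estimate. Substituting it into $\Delta(u)\le\ell s/c$ gives the second. ∎

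The next lemma is the summation argument of [4, 10].

**Lemma 2.2** *Suppose that an iterative process can be continued whenever $u^k\in B(\bar u,\rho)$, and that every permitted step from such a point satisfies*

$$\|u^{k+1}-u^k\|\le\sigma\Delta(u^k) \tag{2.3}$$

*and $\Delta(u^{k+1})\le\omega_k\Delta(u^k)$, with $\omega_k\le1/2$. If $\rho_0:=(1+2\sigma)\|u^0-\bar u\|\le\rho$, then the iterates remain in $B(\bar u,\rho_0)$ and converge to some $u^*\in\{\bar x\}\times\mathcal M$. Moreover,*

$$\|u^{k+1}-u^*\|\le2\sigma\omega_k\|u^k-u^*\|.$$

**Proof.** By induction, $\Delta(u^k)\le2^{-k}\Delta(u^0)$ and the sum of the step lengths is at most $2\sigma\Delta(u^0)$. This proves the inclusion and convergence. Summing from $k+1$ onward gives $\|u^{k+1}-u^*\|\le2\sigma\Delta(u^{k+1})$, and $\Delta(u^k)\le\|u^k-u^*\|$ completes the proof. ∎

Convergence of (1.2) now reduces to the following solvability property, which we establish in Sections 3 and 4.

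**(S)** There exists $\gamma>0$ such that, for all large $c$ and all $\tilde y$ in a neighborhood of $\bar y$ independent of $c$, the equation $\Theta_c(x,\tilde y)=0$ has a solution with $\|x-\bar x\|\le\gamma\operatorname{dist}(\tilde y,\mathcal M)/c$.

**Theorem 2.1** *Assume (U) and (S). For every $\sigma>1$ there exist $\bar c,\bar\theta,\delta,\varepsilon_0>0$ such that the following assertions hold whenever*

$$u^0\in B(\bar u,\varepsilon_0),\qquad c_k\ge\bar c,\qquad 0\le\tau_k\le\theta_k\Delta(u^k),\qquad 0\le\theta_k\le\bar\theta.$$

*(a) At every iteration, some $u^{k+1}$ satisfies (1.2) and (2.3).*

*(b) Every such sequence converges to a point of $\{\bar x\}\times\mathcal M$, and the estimates of Lemma 2.2 hold with $\omega_k=2\ell(\theta_k+1/c_k)$. The rate is linear. It is superlinear if $\omega_k\to0$, and quadratic if $\omega_k=O(\Delta(u^k))$.*

*(c) If $\theta_k\le1/c_k$, in particular for the exact method, (2.3) can be replaced by $\|u^{k+1}-u^k\|\le\delta$.*

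**Proof.** Apply Lemma 2.1 with $\varepsilon=\min\{1,(\sigma-1)/4\}$, and put $\delta=\delta_0/2$. Choose $\bar c\ge c_0$ and $\bar\theta$ so that (S) applies for $c\ge\bar c$ and

$$1+2\varepsilon+4\ell/\bar c\le\sigma,\qquad 8\sigma\ell(\bar\theta+1/\bar c)\le1.$$

Let $u^k\in B(\bar u,\rho)$, where $\sigma\rho\le\delta$. Any step satisfying (2.3) then has length at most $\delta$. By (2.1), any step (1.2) of length at most $\delta$ satisfies $\Delta(u^{k+1})\le\omega_k\Delta(u^k)$. If also $\theta_k\le1/c_k$, then, with $d=\operatorname{dist}(y^k,\mathcal M)$,

$$\|u^{k+1}-u^k\|\le\|x^k-\bar x\|+\Delta(u^{k+1})+(1+\varepsilon)d+\varepsilon\Delta(u^k)\le\sigma\Delta(u^k).$$

This proves (c).

Take $x^{k+1}$ from (S), and put $\hat y=\Pi_{\mathcal M}(y^k)$. The resolvent is nonexpansive and $Y_c(\bar x,\hat y)=\hat y$, so

$$\|y^{k+1}-\hat y\|\le d+c_k\|G(x^{k+1})-G(\bar x)\|=O(d),$$

uniformly in $c_k$. For small $\rho$, this exact step has length at most $\delta$ and therefore satisfies (2.3). Lemma 2.2 gives (a) and (b). ∎

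Although [10, Theorem 4.2] is stated for all $\sigma>0$, values $\sigma<1$ must be excluded. Indeed, every step has length at least $(1-\omega_k)\Delta(u^k)$, and $\omega_k$ can be arbitrarily small.

## 3 Solutions of nonzero index

Degree theory is a standard tool for isolated solutions of variational problems [5, 2]. Our solution need not be isolated, but dual stabilization isolates it. Under (U), Lemma 2.1 with $a=d=0$ shows that, for all $c\ge c_0$, the point $\bar u$ is the only zero in $B(\bar u,\delta_0)$ of

$$(x,y)\mapsto(\Psi(x,y),\,y-Y_c(x,\bar y)). \tag{3.1}$$

This mapping is jointly continuous in $(c,x,y)$. Its index at $\bar u$ is thus independent of $c\ge c_0$, and we denote it by $\operatorname{ind}\bar u$.

Equivalently, $\operatorname{ind}\bar u$ is the index of $\Theta_c(\cdot,\bar y)$ at $\bar x$. To see this, first move the argument $y$ of $\Psi$ linearly to $Y_c(x,\bar y)$. Then move $Y_c(x,\bar y)$ in the second component linearly to $\bar y$. Neither homotopy creates zeros near $\bar u$.

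Given a current point $\tilde u=(\tilde x,\tilde y)$, consider the subproblem

$$\Phi(u)+\Big(0,\frac{y-\tilde y}{c}\Big)+e(u)+N(u)\ni0. \tag{3.2}$$

The second term is the stabilization used in multiplier methods and in Wright's stabilized SQP [20]. The mapping $e=(e_1,e_2)$ is the error of approximating $\Phi$. For fixed $\alpha>0$, call $e$ *admissible* for $(c,\tilde u)$ if it is continuous and, for all $u$,

$$c\|e_1(u)\|\le\alpha(\Delta(\tilde u)+\|u-\tilde u\|),\qquad c\|e_2(u)\|\le\alpha(\Delta(\tilde u)+\|x-\tilde x\|).$$

**Theorem 3.1** *For every $\alpha>0$, the following are equivalent.*

*(a) Condition (U) holds and $\operatorname{ind}\bar u\ne0$.*

*(b) There exist $\bar c,\delta,\rho,\sigma,\gamma>0$ such that, for all $c\ge\bar c$, $\tilde u\in B(\bar u,\rho)$ and admissible $e$, subproblem (3.2) has a solution in $B(\tilde u,\delta)$, and every such solution satisfies*

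$$\|u-\tilde u\|\le\sigma\Delta(\tilde u),\qquad \Delta(u)\le\frac\gamma c\Delta(\tilde u). \tag{3.3}$$

*In this case, from starting points near $\bar u$, the scheme (3.2) with large $c_k$, admissible errors and steps of length at most $\delta$ is well defined. It converges as in Lemma 2.2, with $\omega_k=\gamma/c_k$.*

**Proof.** Assume (a), and take $\delta_0,c_0$ from Lemma 2.1 with $\varepsilon\alpha\le1/2$. The solutions of (3.2) are the zeros of

$$u\mapsto\big(\Psi(u)+e_1(u),\ y-Y_c(x,\tilde y-ce_2(u))\big). \tag{3.4}$$

Let $u\in B(\bar u,\delta_0)$ be a zero, and put $\Sigma=\Delta(u)+\Delta(\tilde u)$. Then $\|x-\tilde x\|\le\Sigma$ and $c\|e_2(u)\|\le2\alpha\Sigma$. Apply Lemma 2.1 with $\tilde y-ce_2(u)$ in place of $\tilde y$. Here

$$d\le(1+2\alpha)\Sigma,\qquad ca\le\alpha(\Sigma+\|u-\tilde u\|).$$

The first estimate in (2.1) gives

$$\|u-\tilde u\|\le3(1+2\alpha)\Sigma+\tfrac12(\Sigma+\|u-\tilde u\|),$$

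so $\|u-\tilde u\|\le(7+12\alpha)\Sigma$. The second then gives $\Delta(u)\le\gamma\Sigma/(2c)$, where $\gamma=4\ell(1+10\alpha+12\alpha^2)$. For $c\ge\bar c:=\max\{c_0,\gamma\}$, we obtain $\Sigma\le2\Delta(\tilde u)$. Thus (3.3) holds with $\sigma=14+24\alpha$.

Set $\delta=\delta_0/2$ and choose $\rho$ with $(1+\sigma)\rho<\delta$. For $\tilde u\in B(\bar u,\rho)$, mapping (3.4) has no zero on the boundary of $B(\bar u,\delta_0)$. This remains true as we scale $e$ to zero and then move $\tilde u$ linearly to $\bar u$. The resulting mapping is (3.1), so the degree of (3.4) on this ball is nonzero. A zero therefore exists, and (3.3) places it in $B(\tilde u,\delta)\subset B(\bar u,\delta_0)$. This proves (b). The last assertion of the theorem follows from Lemma 2.2.

Conversely, assume (b). If (U) fails, there exist

$$u^k\to\bar u,\qquad r^k\in\Phi(u^k)+N(u^k),\qquad k\|r^k\|<\Delta(u^k). \tag{3.5}$$

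Fix $c>\max\{\bar c,\gamma\}$. For large $k$, the constant error $e=-r^k$ is admissible for $(c,u^k)$, and $u=\tilde u=u^k$ solves (3.2). This contradicts (3.3), so (U) holds.

Suppose that $\operatorname{ind}\bar u=0$. Fix a large $c$ and a neighborhood $V$ in which $\bar x$ is the only zero of $\Theta_c(\cdot,\bar y)$. By Hopf's theorem, a map $S^{n-1}\to S^{n-1}$ of degree zero extends continuously over the ball [9, Chapter 5]. Applying this on small spheres around $\bar x$, we obtain continuous mappings $e_1(x)$ of arbitrarily small uniform norm such that $\Theta_c(\cdot,\bar y)+e_1$ has no zero in $V$.

Take $\tilde u=(\tilde x,\bar y)$, with $\tilde x\ne\bar x$ so close to $\bar x$ that (3.3) forces $x\in V$. For sufficiently small $e_1$, the error $(e_1,0)$ is admissible, contradicting (b). ∎

Taking $e=0$ and $\tilde x=\bar x$ in (b) gives (S). We have therefore proved the following extension of [10, Theorem 4.2].

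**Theorem 3.2** *Let $F$ and $G'$ be continuous near $\bar x$, and let $T$ be maximal monotone. If (U) holds and $\operatorname{ind}\bar u\ne0$, then all conclusions of Theorem 2.1 hold.*

An isolated stationary point that locally minimizes a continuously differentiable function has index one [1]. Under the assumptions of either Theorem 3.2 or Theorem 4.2 of [10], the point $\bar x$ locally minimizes $L_c(\cdot,\bar y)$ for large $c$ [10, Proposition 3.2, Remarks 3.1 and 3.2]. Both theorems thus concern solutions of index one.

**Example 3.1** Let
$$f(x)=x_1+|x_2|^{3/2},\qquad g(x)=(-x_1,\,-x_1-|x_2|^{3/2}),$$
with $\bar x=0$ and $\bar y=(1/2,1/2)$. Neither $f'$ nor $g'$ is Lipschitz-continuous near $\bar x$, and $\mathcal M$ is the unit simplex. Near $\bar u$, the inclusion $r\in\Phi(u)+N(u)$ bounds $|x_1|$, $|x_2|^{1/2}$ and $|1-y_1-y_2|$ by a multiple of $\|r\|$. Hence (U) holds. Up to a constant, $L_c(x,\bar y)=(|x_2|^{3/2}+c\|g(x)\|^2)/2$ near zero, so the index is one and Theorem 3.2 applies.

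**Remark 3.1** Theorem 3.1 also covers the proximal method of multipliers, for which $e(u)=((x-\tilde x)/c,0)$. The linearly constrained Lagrangian method with dual stabilization corresponds to

$$e_1(u)=(G'(\tilde x)-G'(x))^{\rm T}(y-\tilde y),\qquad e_2(u)=G(x)-G(\tilde x)-G'(\tilde x)(x-\tilde x).$$

Suppose that $G'$ is Lipschitz-continuous and $c\Delta(\tilde u)$ is bounded. This error becomes admissible when $x$ is replaced in it by its projection onto $B(\tilde x,2\Delta(\tilde u))$. By (3.3), the solutions obtained have $x$ in that ball, so they solve the unmodified subproblem. Under condition (a), and with this additional primal localization, the method converges quadratically if $c_k$ has exact order $1/\Delta(u^k)$.

From now on, $T=N_Q$ and $G=(h,g)$. For $c\ge1$ and $(x,\tilde y)$ near $\bar u$, the components of $Y_c$ corresponding to inactive inequalities vanish. Deleting these constraints preserves (U), leaves $\Theta_c$ locally unchanged, and does not increase the distance to $\mathcal M$. In the proofs we may therefore assume $G(\bar x)=0$.

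Put $K=N_Q(\bar y)$. The critical cone is $C=\{\xi\mid A\xi\in K\}$. Since $A^{\rm T}y$ is constant on $\mathcal M$,

$$C=\{\xi\mid A\xi\in N_Q(y)\}\qquad\forall\,y\in\mathcal M. \tag{3.6}$$

The index can be computed from a variational inequality on this cone.

**Proposition 3.1** *Let $T=N_Q$, assume (U), and put $\bar\Psi(\xi)=\Psi(\bar x+\xi,\bar y)$. Then $0$ is an isolated zero of $\xi\mapsto\xi-\Pi_C(\xi-\bar\Psi(\xi))$, and its index equals $\operatorname{ind}\bar u$.*

**Proof.** Define $S_c(\xi)=cA^{\rm T}\Pi_{K^\circ}(A\xi)$ and $S_\infty=N_C$. For fixed large $c$ and small $\xi$,

$$\Theta_c(\bar x+\xi,\bar y)=\bar\Psi(\xi)+S_c(\xi)+o(\|\xi\|).$$

By (2.1), the left-hand side has norm at least $\|\xi\|/(2\ell)$. Thus $\operatorname{ind}\bar u$ is the index of $\bar\Psi+S_c$ at zero.

We claim that $0\in\bar\Psi(\xi)+S_c(\xi)$ has only the trivial solution in a fixed neighborhood of zero, for all large $c\le\infty$. Any solution gives $\eta\in K^\circ$ such that

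$$\bar\Psi(\xi)+A^{\rm T}\eta=0,\qquad A\xi-\eta/c\in K,$$

and $A\xi-\eta/c$ vanishes on the support of $\eta$. Here $1/\infty=0$.

Carathéodory's theorem gives $\eta'\in K^\circ$, supported within the support of $\eta$, with $A^{\rm T}\eta'=A^{\rm T}\eta$ and $\|\eta'\|\le\gamma\|A^{\rm T}\eta\|$. The constant $\gamma$ depends only on $A$. If $c=\infty$, replace $\eta$ by $\eta'$. Otherwise,

$$\|\eta\|^2=c\langle A\xi,\eta\rangle=c\langle A\xi,\eta'\rangle=\langle\eta,\eta'\rangle.$$

In both cases $\|\eta\|\le\gamma\|A^{\rm T}\eta\|$. Hence $\eta\to0$ as $\xi\to0$, uniformly in $c$, and $\|\eta\|\le\gamma\|A\|\operatorname{dist}(\bar y+\eta,\mathcal M)$. Applying (U) at $(\bar x+\xi,\bar y+\eta)$ gives

$$\|\xi\|+\|\eta\|\le o(\|\xi\|+\|\eta\|)+O(\|\eta\|/c),$$

which proves the claim.

For finite $c$, the resolvent $(I+S_c)^{-1}$ is the proximal mapping of $(c/2)\operatorname{dist}(A\,\cdot,K)^2$. These nonexpansive mappings depend continuously on $c$ and tend to $\Pi_C$. By the claim, the index of $\xi-z_c(\xi)$, where $z_c(\xi)=(I+S_c)^{-1}(\xi-\bar\Psi(\xi))$, is constant for large $c\le\infty$. For finite $c$, monotonicity gives

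$$\langle\bar\Psi(\xi)+S_c(\xi),\xi-z_c(\xi)\rangle\ge\|\xi-z_c(\xi)\|^2.$$

A linear homotopy now identifies this index with that of $\bar\Psi+S_c$. ∎

Suppose, for instance, that $F$ and $G'$ are continuously differentiable and $C$ is a subspace, as happens under strict complementarity. Noncriticality then says that the mapping in Proposition 3.1 has a nonsingular Jacobian at zero, so the index is $\pm1$. Theorem 3.2 therefore extends the fixed-penalty result of [12] from optimization to variational problems.

## 4 Solutions with noncontractible descent sets

When the index is zero, some admissible scheme fails, but the augmented Lagrangian method may still converge. In this section we consider (1.3) with locally Lipschitz-continuous derivatives. Put

$$\varphi(\xi)=L(\bar x+\xi,\bar y)-L(\bar x,\bar y).$$

Let $\mathcal L$ be the set of locally uniform limits $q$ of $\varphi(t_k\,\cdot)/t_k^2$ along sequences $t_k\to0+$. By the Arzelà–Ascoli theorem, every such sequence of functions has a convergent subsequence, and convergence implies locally uniform convergence of gradients. Each $q\in\mathcal L$ has a globally Lipschitz-continuous gradient, with $q(0)=0$ and $q'(0)=0$. For twice differentiable data, $\mathcal L$ consists of the single form $q(\xi)=\frac12\langle\varphi''(0)\xi,\xi\rangle$.

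The contingent derivative of $\varphi'$ at zero in direction $\xi$ is $\{q'(\xi)\mid q\in\mathcal L\}$. Thus noncriticality, as defined in [10, 11], means that

$$0\notin q'(\xi)+N_C(\xi)\qquad\forall\,q\in\mathcal L,\ \forall\,\xi\in C\setminus\{0\}. \tag{4.1}$$

We combine it with the following condition.

**(D)** For every $q\in\mathcal L$, the descent set $D(q)=\{\xi\in C\mid q(\xi)<0\}$ is not contractible.

Under SOSC all descent sets are empty [10, Remark 3.1], so (D) holds. The next proof uses the gradient deformation technique of critical point theory.

**Proposition 4.1** *Conditions (4.1) and (D) imply (S).*

**Proof.** Suppose that (S) fails. Then there exist $c_k\ge k$ and $\tilde y^k\in B(\bar y,1/k)$ such that $L_{c_k}(\cdot,\tilde y^k)$ has no stationary point in $B(\bar x,kd_k/c_k)$, where $d_k=\operatorname{dist}(\tilde y^k,\mathcal M)$. We have $d_k>0$, since otherwise $\bar x$ would be stationary. Set

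$$\hat y^k=\Pi_{\mathcal M}(\tilde y^k),\qquad t_k=\frac{\sqrt k\,d_k}{c_k},\qquad p^k=\frac{\tilde y^k-\hat y^k}{c_kt_k}.$$

Then $c_kt_k\to0$ and $\|p^k\|=1/\sqrt k$. Since $A^{\rm T}(\hat y^k-\bar y)=0$ and $\hat y^k\to\bar y$, the functions

$$q_k(\xi)=\big(L(\bar x+t_k\xi,\hat y^k)-f(\bar x)\big)/t_k^2$$

differ from $\varphi(t_k\xi)/t_k^2$ by $o(1)$ on bounded sets. We work along a subsequence on which they converge to some $q\in\mathcal L$.

Substitute $y=\hat y^k+t_k\eta$ in (1.4). Up to an additive constant, $L_{c_k}(\bar x+t_k\xi,\tilde y^k)/t_k^2$ equals

$$\psi_k(\xi)=q_k(\xi)+\max_{\eta:\ \hat y^k+t_k\eta\in Q}\Big\{\Big\langle\eta,\frac{G(\bar x+t_k\xi)}{t_k}+p^k\Big\rangle-\frac{\|\eta\|^2}{2c_k}\Big\}. \tag{4.2}$$

This function has a locally Lipschitz-continuous gradient and no stationary point in $B(0,\sqrt k)$. We derive three estimates, each uniform on bounded sets.

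For fixed $s>0$, the vector $\eta=s\Pi_{K^\circ}(A\xi)$ is feasible in (4.2) for large $k$. Therefore,

$$\psi_k(\xi)\ge q(\xi)+s\operatorname{dist}(A\xi,K)^2-o(1). \tag{4.3}$$

Next, $p^k\in N_{\mathcal M}(\hat y^k)=\operatorname{im}A+N_Q(\hat y^k)$. Only finitely many cones $N_Q(\hat y^k)$ occur. Hoffman's error bound thus gives $z^k\to0$ with $Az^k+p^k\in N_Q(\hat y^k)$. By (3.6), at $z^k+\xi$ with $\xi\in C$, the vector paired with $\eta$ in (4.2) is within $O(t_k)$ of $N_Q(\hat y^k)$. The maximum is then at most $O(c_kt_k^2)$, so

$$\psi_k(z^k+\xi)\le q(\xi)+o(1),\qquad\xi\in C. \tag{4.4}$$

Finally, $Y_{c_k}(\bar x+t_k\xi,\tilde y^k)\to\bar y$ because $c_kt_k\to0$. Lemma 2.1 gives $\|\xi\|\le2\ell(\|\psi_k'(\xi)\|+1/\sqrt k)$. For each fixed $R$ and large $k$, it follows that

$$\|\xi\|\le4\ell\|\psi_k'(\xi)\|\qquad\text{if }1\le\|\xi\|\le R. \tag{4.5}$$

Let $S\subset D(q)$ be compact, possibly empty. Choose $\beta,\rho>0$ such that $q\le-2\beta$ on $S$ and $S\subset X:=C\cap B(0,\rho)$. Put $\bar s=\max_Xq+\beta+1$, and fix $R$ with $R^2>(\rho+1)^2+8\ell\bar s$.

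For $\xi\in X$, follow the field $-\psi_k'/\|\psi_k'\|^2$ from $z^k+\xi$ for time $\max\{0,\psi_k(z^k+\xi)+\beta\}$. For large $k$, this time is at most $\bar s$ by (4.4). By (4.5), the squared norm grows at rate at most $8\ell$ outside the unit ball. Hence the trajectory exists and stays in $B(0,R)$.

The endpoint $\Gamma_k(\xi)$ depends continuously on $\xi$ and satisfies $\psi_k(\Gamma_k(\xi))\le-\beta$. Moreover, (4.4) gives $\Gamma_k(\xi)=z^k+\xi$ on $S$.

Since $s$ in (4.3) is arbitrary, every accumulation point of these endpoints as $k\to\infty$ belongs to $C\cap\{q\le-\beta\}$. Thus $\Pi_C\circ\Gamma_k$ maps $X$ into $D(q)$ for large $k$. In particular, $D(q)$ is nonempty. On $S$, this map is homotopic within $D(q)$ to the inclusion, through $\Pi_C(\xi+\theta z^k)$, $0\le\theta\le1$. As $X$ is convex, the inclusion $S\subset D(q)$ is null-homotopic.

Since $S$ was arbitrary, $D(q)$ is path-connected and all its homotopy groups vanish. It is an open subset of a polyhedron, so Whitehead's theorem makes it contractible. This contradicts (D). ∎

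Consider two programs with locally Lipschitz-continuous derivatives, each with a marked primal-dual solution. Call them *equivalent* if a linear isometry between the spans of their critical cones identifies the cones and identifies the functions $\varphi|_C$ near zero. The restrictions $q|_C$, and hence their stationary points on $C$, are determined by $\varphi|_C$. Therefore (4.1) and (D) are invariant under equivalence.

**Proposition 4.2** *Suppose that (4.1) holds and (D) fails. Then there exist an equivalent program, with marked solution $0$, and $\beta>0$ with the following property. For every $c\ge1/\beta$, there are arbitrarily small dual iterates, with zero inequality components, from which the exact method has no next iterate in $B(0,\beta)$.*

**Proof.** Let $q=\lim\varphi(t_k\,\cdot)/t_k^2$ have a contractible descent set. We first show that

$$r\in q'(\xi)+N_C(\xi)\quad\Longrightarrow\quad\|\xi\|\le\ell\|r\|. \tag{4.6}$$

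Write $r=q'(\xi)+A^{\rm T}\eta$ with $\eta\in N_K(A\xi)$. For large $k$, we have $A\xi\in N_Q(\bar y+t_k\eta)$. Thus $(\bar x+t_k\xi,\bar y+t_k\eta)$ solves the perturbed GE with right-hand side $(t_kr,0)+o(t_k)$, and (U) gives (4.6).

Let $a\ge1$ exceed twice the Lipschitz constant of $q'$. Consider the Moreau envelope

$$E(\xi)=\min_{z\in C}\Big\{q(z)+\frac a2\|\xi-z\|^2\Big\}.$$

By strong convexity, the minimizer $P(\xi)$ is unique and Lipschitz-continuous. It is characterized by

$$a(\xi-P(\xi))\in q'(P(\xi))+N_C(P(\xi)), \tag{4.7}$$

and $E'(\xi)=a(\xi-P(\xi))$. We have $E(0)=0$, while (4.6) gives $\|\xi\|\le(\ell+1/a)\|E'(\xi)\|$.

If $E(\xi)<0$, then $P(\xi)\in D(q)$, and $E$ is negative on the segment from $\xi$ to $P(\xi)$. Also $D(q)\subset\{E<0\}$. The identity of $\{E<0\}$ is therefore homotopic to a map factoring through $D(q)$, so $\{E<0\}$ is contractible. Lemma 5.1 in the Appendix provides a smooth compactly supported function $\chi$ on $\mathbb R^n\times\mathbb R^6$ such that

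$$E(\xi)+\tfrac12\|w\|^2+\chi(\xi,w)\quad\text{has no stationary point.} \tag{4.8}$$

Put $\hat\chi(\xi,w,s)=s^2\chi(\xi/s,w/s)$ for $s>0$, and $\hat\chi=0$ for $s\le0$. This function is smooth away from the origin and positively homogeneous of degree two. Its gradient is consequently Lipschitz-continuous.

Write $C=\{z\mid Jz\le0\}$, and set $R=1+\max\|\chi'\|$. With $p=(v,w)\in\mathbb R^n\times\mathbb R^6$, consider the following program in $x=(z,p,s)$:

$$\begin{array}{ll}\text{minimize}&\varphi(z)+\frac a2\|v\|^2+\frac12\|w\|^2+\hat\chi(z+v,w,s)\\[2pt] \text{subject to}&s=0,\quad Jz\le0,\quad \pm p_j-Rs\le0\quad(j=1,\dots,n+6).\end{array} \tag{4.9}$$

The origin is stationary with multiplier zero. Its critical cone is $C\times\{0\}$, on which the Lagrangian equals $\varphi$. Thus (4.9) is equivalent to the original program and satisfies (U).

Take the dual iterate whose equality component is $-ct_k$ and whose other components vanish. We claim that, for some $\beta>0$, no exact next iterate lies in $B(0,\beta)$ when $c\ge1/\beta$ and $ct_k\le\beta$.

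Otherwise, there is a sequence of such next iterates tending to zero, with $c\to\infty$ and $k\to\infty$. Lemma 2.1 gives $x=O(t_k)$, so the gradient of the objective is $O(t_k)$. The updated multipliers are

$$\lambda=c(s-t_k),\qquad \zeta=c\max\{0,Jz\},\qquad \mu_j^\pm=c\max\{0,\pm p_j-Rs\}.$$

Stationarity in $s$ yields

$$\lambda-R\sum_j(\mu_j^++\mu_j^-)=O(t_k). \tag{4.10}$$

In particular, $s\ge t_k/2$ eventually. If $p_j>Rs$, the derivative of the augmented Lagrangian in $p_j$ is at least $(R-\max\|\chi'\|)s>0$, which is impossible. The case $p_j<-Rs$ is symmetric. Hence all $\mu_j^\pm$ vanish, and (4.10) gives $s/t_k\to1$.

Pass to a subsequence on which $(z,v,w)/t_k\to(z^*,v^*,w^*)$. Stationarity in $z$ shows that $J^{\rm T}\zeta/t_k$ converges. Since

$$c\|\max\{0,Jz\}\|^2=\langle J^{\rm T}\zeta,z\rangle=O(t_k^2),$$

we have $z^*\in C$. Since $\langle J^{\rm T}\zeta,z'-z/t_k\rangle\le0$ for all $z'\in C$, the limit of $J^{\rm T}\zeta/t_k$ belongs to $N_C(z^*)$. The limiting stationarity conditions are therefore

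$$0\in q'(z^*)+\chi'_\xi+N_C(z^*),\qquad av^*+\chi'_\xi=0,\qquad w^*+\chi'_w=0,$$

where the derivatives of $\chi$ are evaluated at $(\xi^*,w^*)$, with $\xi^*=z^*+v^*$. By (4.7), $z^*=P(\xi^*)$ and $E'(\xi^*)=av^*$. Thus $(\xi^*,w^*)$ contradicts (4.8). ∎

Call method (1.2) *locally contractive* at $\bar u$ if the following holds for every function $\tau\ge0$ with $\tau(u)=o(\Delta(u))$ as $u\to\bar u$. There exist $\sigma,\bar c,\rho>0$ and $\omega<1$ such that, whenever $u^k\in B(\bar u,\rho)$, $c_k\ge\bar c$ and $\tau_k=\tau(u^k)$, a step satisfying (1.2) and (2.3) exists, and every such step satisfies $\Delta(u^{k+1})\le\omega\Delta(u^k)$. This is the property that [10] derives from SOSC.

**Theorem 4.1** *Let the derivatives of $f$, $h$ and $g$ be locally Lipschitz-continuous at $\bar x$, and let $\bar y$ be a Lagrange multiplier associated with $\bar x$. The following are equivalent.*

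*(a) The multiplier $\bar y$ is noncritical and (D) holds.*

*(b) The augmented Lagrangian method is locally contractive for every equivalent program.*

*Moreover, (a) implies all conclusions of Theorem 2.1.*

**Proof.** Under (a), condition (U) follows from [11] and (S) from Proposition 4.1. Theorem 2.1 and the invariance of (a) give (b) and the last assertion.

Assume (b). If $\bar y$ is critical, then (U) fails, and we can take $u^k$ and $r^k=(r_1^k,r_2^k)$ as in (3.5). Put $c_k=\sqrt k$ and $\tilde u^k=(x^k,y^k+c_kr_2^k)$. Then

$$y^k=Y_{c_k}(x^k,\tilde y^k),\qquad \Theta_{c_k}(x^k,\tilde y^k)=r_1^k,\qquad \|u^k-\tilde u^k\|=o(\Delta(u^k)).$$

Pass to a subsequence on which the points $\tilde u^k$ are distinct. Define $\tau(\tilde u^k)=\|r_1^k\|$, and $\tau=0$ elsewhere, so that $\tau=o(\Delta)$. For any $\sigma>0$ and large $k$, the step from $\tilde u^k$ to $u^k$ is permitted, yet $\Delta(u^k)/\Delta(\tilde u^k)\to1$. This contradicts (b).

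Hence $\bar y$ is noncritical. Proposition 4.2, together with (b) for $\tau\equiv0$, now gives (D). ∎

**Example 4.1** Let $H$ be the symmetric $5\times5$ matrix with diagonal entries $-1$, with $H_{12}=H_{23}=H_{34}=H_{41}=0$, and with all remaining entries equal to $2$. Consider

$$\text{minimize }\tfrac12\langle Hx,x\rangle\quad\text{subject to }x\ge0,\quad x_i^3=x_{i+1}^3\ (i=1,\dots,4).$$

On the feasible ray $x=s(1,\dots,1)$, $s\ge0$, the objective equals $19s^2/2$. Thus zero is the unique solution. Here $\mathcal M=\mathbb R^4\times\{0\}$, $C=\mathbb R^5_+$, and $\mathcal L=\{f\}$ for every multiplier. The Mangasarian–Fromovitz condition fails, and no multiplier satisfies SOSC or strict complementarity.

If $\xi_i$ is the smallest positive component of $\xi\in C\setminus\{0\}$, then $(H\xi)_i$ either equals $-\xi_i$ or is at least $\xi_i$. This proves (4.1). The descent set contains the first and fifth coordinate vectors. It misses the hyperplane $\xi_5=\xi_1+\dots+\xi_4$, since $f(\xi)\ge\xi_5^2$ on its intersection with $C$. It is therefore disconnected, and Theorem 4.1 applies at every multiplier.

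Nevertheless, the index is zero. By Proposition 3.1 and homogeneity, it equals the degree of $\min\{\xi,H\xi+(1,\dots,1)\}$ on a large ball. The zeros of this mapping are the origin, the five coordinate vectors, and the four sums of two coordinate vectors whose indices satisfy $H_{ij}=0$. All are nondegenerate, and their signs add up to $1-5+4=0$.

## 5 Appendix

We use two theorems of differential topology.

**Stallings' theorem** [19]. A product of two contractible smooth manifolds without boundary, each of positive dimension and with total dimension at least five, is diffeomorphic to Euclidean space.

**Relative h-cobordism theorem** ([18]; see also [14, Essay I]). Let $W_0$ be a compact simply connected smooth manifold with corners, of dimension at least six. Suppose that its boundary consists of disjoint ends $V_-$ and $V_+$ and a lateral part with a given product structure $\partial V_-\times[-1,1]$. If both inclusions $V_\pm\subset W_0$ are homotopy equivalences, then this structure extends to a diffeomorphism $W_0\cong V_-\times[-1,1]$ taking $V_\pm$ to $V_-\times\{\pm1\}$.

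Simplifying isolated critical points by such methods is a classical idea; see, for example, [13]. We prove the version needed above.

**Lemma 5.1** *Let $E:\mathbb R^n\to\mathbb R$ have a globally Lipschitz-continuous gradient. Suppose that $E(0)=0$, that $\|E'(\xi)\|\ge\kappa\|\xi\|$ for some $\kappa>0$ and all $\xi$, and that $\{E<0\}$ is contractible. Then there is a smooth compactly supported function $\chi$ on $\mathbb R^n\times\mathbb R^6$ satisfying (4.8).*

**Proof.** Assume $\kappa\le1$. Write $p=(\xi,w)$ and $H_0(p)=E(\xi)+\|w\|^2/2$. Choose $\rho>0$ with $|H_0|<1/4$ on $B(0,\rho)$. Convolution with a narrow symmetric kernel gives a smooth function $\hat E$ such that, everywhere,

$$|\hat E-E|\le1/4,\qquad\|\hat E'-E'\|\le\kappa\rho/4. \tag{5.1}$$

Set $H(p)=\hat E(\xi)+\|w\|^2/2$. Then $|H|<1/2$ on $B(0,\rho)$, and $\|H'(p)\|\ge\kappa\|p\|/2$ outside this ball.

The field $H'/\|H'\|^2$ is bounded on $\{|H|\ge1/2\}$. Its flow identifies each of $\{H<-1/2\}$ and $\{H>1/2\}$ with the product of a level set and an interval. The same argument applies to $\hat E$. It also applies to $E$ on $\{E<0\}$, since $\|E'\|$ is bounded away from zero on every negative sublevel set.

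*Step 1: level sets.* Put $W=H^{-1}([-1,1])$ and $M_\pm=H^{-1}(\pm1)$. The flow gives a deformation retraction of $\mathbb R^{n+6}$ onto $W$, so $W$ is contractible. In the chain

$$\{\hat E\le-2\}\subset\{E\le-3/2\}\subset\{\hat E\le-1\},$$

the middle set is contractible and the composite inclusion is a homotopy equivalence. Hence $Y=\hat E^{-1}(-1)$ is contractible. The flow of $\hat E$ and Stallings' theorem give

$$M_-=\{(\xi,w)\mid\hat E(\xi)=-1-\|w\|^2/2\}\cong(Y\times\mathbb R)\times\mathbb R^5\cong\mathbb R^{n+5}.$$

The manifold $M_+$ is homotopy equivalent to $O=\{H>1/2\}$. Polar coordinates in $w$ show that $O\setminus\{w=0\}$ is homeomorphic to $\mathbb R^n\times S^5\times(0,\infty)$. Removing a closed submanifold of codimension six changes neither connectedness nor the fundamental group. Thus $M_+$ is simply connected.

*Step 2: a compact cobordism.* Outside $B(0,\rho)$, the quantity $\|p\|^2$ changes along the flow at rate at most $4/\kappa$. Therefore the trajectory through any $p\in W$ with $\|p\|^2>\rho^2+8/\kappa$ crosses from $M_-$ to $M_+$, and $\|p\|^2$ varies by at most $8/\kappa$ during the crossing.

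Let $V_-\subset M_-\cong\mathbb R^{n+5}$ correspond to a closed Euclidean ball whose interior contains all points of $M_-$ with $\|p\|^2\le\rho^2+8/\kappa$. The flow embeds $(M_-\setminus\operatorname{int}V_-)\times[-1,1]$ properly into $W$, with $H$ as the last coordinate. Its image contains all points of $W$ of sufficiently large norm.

The closure $W_0$ of the complement of this image in $W$ is thus a compact manifold with corners. Its ends are $V_-$ and $V_+=W_0\cap M_+$, and its lateral boundary is $\partial V_-\times[-1,1]$. All stationary points of $H$ lie in its interior.

Since $M_-\setminus\operatorname{int}V_-\cong\partial V_-\times[0,\infty)$, the sets $W_0$ and $V_+$ are deformation retracts of $W$ and $M_+$, respectively. So $W_0$ is contractible and $V_+$ is simply connected. The pair $(W_0,V_-)$ has zero cohomology, and Lefschetz duality shows that $(W_0,V_+)$ has zero homology. Hence $V_+$ is contractible as well.

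The relative h-cobordism theorem now applies. The last coordinate of the resulting product structure is a smooth function $H_1:W_0\to[-1,1]$ without stationary points, equal to $H$ on $\partial W_0$.

*Step 3: gluing.* No convex combination of $H'$ and $H_1'$ vanishes on $\partial W_0$. On the lateral boundary, both functions have derivative one along the flow. On the rest of the boundary, their gradients are positive multiples of each other. By compactness, all these combinations have norm at least some $\gamma>0$ in a neighborhood of $\partial W_0$.

Let $b(p)=\operatorname{dist}(p,\partial W_0)$, and choose $\Lambda>0$ with $|H_1-H|\le\Lambda b$ on $W_0$. Take a smooth cutoff $\zeta$ with values in $[0,1]$, compactly supported in $\operatorname{int}W_0$, equal to one on $W_0$ outside that neighborhood, and satisfying

$$b\|\zeta'\|\le\gamma/(2\Lambda).$$

It is obtained by smoothing a sufficiently slowly varying function of $\log b$. The function $H_2=H+\zeta(H_1-H)$, extended by $H$ outside $W_0$, has no stationary point.

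Finally, take a smooth compactly supported cutoff $\zeta_1$ with values in $[0,1]$, equal to one near $W_0\cup B(0,\rho)$, and with $\|\zeta_1'\|\le\kappa\rho$. Set $H_3=H_0+\zeta_1(H_2-H_0)$. Near $W_0\cup B(0,\rho)$, this function equals $H_2$. Elsewhere, (5.1) gives

$$\|H_3'(p)\|\ge\kappa\|p\|-\kappa\rho/2\ge\kappa\rho/2.$$

Thus $\|H_3'\|$ is bounded away from zero. The function $H_3-H_0$ is continuously differentiable and compactly supported, and a sufficiently close mollification of it is the required $\chi$. ∎
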